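# Minimax Rates for Functional Principal Component Analysis of Spatio-Temporal Log-Gaussian Cox Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A single spatio-temporal point pattern can be modeled by a log-Gaussian Cox process whose latent trajectories have a principal component expansion with stationary, spatially correlated scores. Suppose that the planar window has area $A$, the temporal covariance has smoothness $r\ge2$, and the score covariances are Lipschitz at the origin. Li and Guan (2014) obtained error bounds for the covariance function, its eigenvalues and its eigenfunctions whose best order is $A^{-r/(4r+2)}$. For a fixed number of well-separated leading components, we attain the rate $A^{-r/(2r+1)}$ for the eigenfunctions and $A^{-1/4}$ for the eigenvalues. We attain $A^{-1/4}$ for the covariance function when the number of components is finite or the score correlations are uniformly Lipschitz. We assume integrable spatial correlation and non-collinear covariates that are bounded on most of the window; the temporal mean need only be bounded. Lower bounds within the log-Gaussian model show that all three rates are minimax over Sobolev classes. We also find the minimax rates over a three-parameter scale of classes allowing infinitely many components, apart from a factor $(\log A)^{1/2}$ for the covariance in one boundary case.

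**Keywords:** Functional data; Increasing domain; Latent process; Minimax lower bound; One-step estimator; Pair correlation function; Point process

## 1 Introduction

Log-Gaussian Cox processes (Møller et al., 1998) are standard models for events that cluster in space and time, such as the cases in a disease registry. Li and Guan (2014) treated the latent process at each location as a random function of time, with spatially correlated principal component scores. They estimated its covariance function from one realization by a composite likelihood of nearby pairs of events. With the best tuning, their Theorem 3 and Corollary 1 give the common rate $A^{-r/(4r+2)}$ for the covariance, the eigenvalues and the eigenfunctions, where $A$ is the area of the window and $r$ is the temporal smoothness. This paper determines the optimal rates.

Much more is known when the curves are measured directly. For independent sparse curves, Hall, Müller and Wang (2006) showed that eigenfunctions can be estimated at a one-dimensional nonparametric rate and eigenvalues at the parametric rate. Yan and Yao (2026) developed a minimax theory from sparse to dense designs. The closest work on dependent curves is Zhang and Li (2022), who obtained a one-dimensional rate for eigenfunctions by averaging the covariance over a fixed range of spatial lags. We use their averaging idea, but their theory requires direct measurements and a covariance that is smooth in the lag. For latent processes, Xu et al. (2020) studied repeatedly observed temporal Cox processes, and Shirota (2026) obtained minimax bounds from independent subjects with binary responses. For one spatial pattern, Mastrilli (2025) proved a lower bound for Hölder pair correlation functions with the same exponent as our eigenvalue rate. His construction is not log-Gaussian, so it does not bound the risk in the present model.

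Three difficulties have to be resolved. First, events never share a location, so the covariance at lag zero must be inferred from close pairs, which are scarce. We let the radius that defines a close pair depend on the temporal resolution. Second, the covariance is the logarithm of the pair correlation function, and the logarithm does not commute with averaging over lags. A one-step correction removes the resulting error if a sufficiently accurate pilot estimator exists. We show that positive definiteness supplies one for every positive Hölder exponent of the spatial covariance. Third, the likelihood of a Cox process is intractable. We obtain lower bounds by hiding an additional short-range Gaussian field in the intensity and bounding the information that the events carry about it.

Section 2 describes the model and Section 3 constructs the estimators. Section 4 states the upper and lower bounds and compares them with the earlier ones. The assumptions are listed in Appendix A, and the proofs are in Appendix B.

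## 2 Model Assumptions

Let $T=[0,1]$, let $D_n\subset\mathbb R^2$ be a bounded window of area $A=|D_n|$, and write $x=(s,t)$. Given a jointly measurable Gaussian field $X$, the observed process $N$ is Poisson on $D_n\times T$ with intensity

$$\Lambda(x)=\exp\{Z(x)^{\mathrm T}\beta+X(x)\},\qquad X(s,t)=\mu(t)+\sum_{j=1}^p\xi_j(s)\psi_j(t).\tag{1}$$

The covariate $Z$ is known and treated as nonrandom, and $0\le p\le\infty$. The $\psi_j$ are orthonormal in $L^2(T)$. The $\xi_j$ are independent, centered, stationary Gaussian fields with unspecified covariances $C_j(u)$. Their variances $\omega_j=C_j(0)>0$ are nonincreasing, and we put $\omega_j=0$ for $j>p$.

The covariance of $X$ at spatial lag $u$ is

$$R(u,t_1,t_2)=\sum_jC_j(u)\psi_j(t_1)\psi_j(t_2).\tag{2}$$

We write $R(u)$ for this function on $T^2$. Our targets are $R_T=R(0)$ and its eigenpairs $(\omega_j,\psi_j)$. Put $\gamma(t)=\mu(t)+R_T(t,t)/2$ and $Y=\exp(X-\gamma)$. Then $\mathrm EY=1$, the first-order intensity is $\exp(Z^{\mathrm T}\beta+\gamma)$, and the pair correlation function is

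$$\mathcal G(u,t_1,t_2)=\mathrm E\{Y(s,t_1)Y(s+u,t_2)\}=\exp\{R(u,t_1,t_2)\}.\tag{3}$$

Regularity is described by real numbers $r\ge2$, $0<\alpha\le2$ and $0\le\sigma\le r$, through the Sobolev bounds

$$\|R_T\|_{H^r}\le M,\qquad \|R(u)-R_T\|_{H^\sigma}\le M\|u\|^\alpha .\tag{4}$$

The class $\mathcal P=\mathcal P(r,\alpha,\sigma,M)$ consists of the models that satisfy (4), have bounded parameters, and have integrable spatial correlation, as specified in Assumptions 3–5. For a fixed $j$ and $\tau>0$, the subclass $\mathcal P_{j,\tau}$ also requires $\min_{k\le j}(\omega_k-\omega_{k+1})\ge\tau$.

## 3 Estimation procedure

### 3.1 Estimation of the mean components

Let $D(t)=\{s\in D_n:\|Z(s,t)\|\le M_0\}$, with $M_0$ as in Assumption 2, and let $W=\{(s,t):s\in D(t)\}$. We keep the events in $W$ and give each an independent uniform label in $\{0,1,2\}$. Given $X$, the resulting patterns $N_0,N_1,N_2$ are independent Poisson processes on $W$ with intensity $\Lambda/3$.

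We estimate $\beta$ by the maximizer $\hat\beta$ of the partial likelihood (Cox, 1972; Diggle, 2006)

$$\ell(\beta)=\sum_{(s,t)\in N_0}\Big[Z(s,t)^{\mathrm T}\beta-\log\int_{D(t)}\exp\{Z(s',t)^{\mathrm T}\beta\}\,ds'\Big].\tag{5}$$

Let $\mathcal S_k$ be the space of piecewise polynomials of degree less than $r$ on $k$ equal subintervals of $T$. Take $K=\lceil A^{1/(2r+1)}\rceil$, and let $b(t)$ be the vector of orthonormal piecewise Legendre polynomials spanning $\mathcal S_K$. Define

$$\hat H=3\sum_{(s,t)\in N_0}\frac{b(t)b(t)^{\mathrm T}\exp\{-Z(s,t)^{\mathrm T}\hat\beta\}}{|D(t)|},\qquad \hat q(t,t')=b(t)^{\mathrm T}\hat H^{-1}b(t').\tag{6}$$

We set $\hat\beta$ or $\hat q$ to zero if it is not well defined. The function $e^\gamma$ enters only through this Gram matrix, as a design density does in regression. For this reason it need not be smooth.

### 3.2 Estimation of the covariance function

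For a function $f(u,t_1,t_2)$ that vanishes when $\|u\|>2$, put

$$f^*(u,t_1,t_2)=\iint f(u,t_1',t_2')\,\hat q(t_1',t_1)\,\hat q(t_2',t_2)\,dt_1'dt_2'.$$

For $i=1,2$, we estimate $\langle f,\mathcal G\rangle$ by the sum over ordered pairs

$$U_i(f)=9\sum_{x_1\ne x_2\in N_i}\frac{f^*(s_2-s_1,t_1,t_2)\exp[-\{Z(x_1)+Z(x_2)\}^{\mathrm T}\hat\beta]}{|D(t_1)\cap\{D(t_2)-(s_2-s_1)\}|}.\tag{7}$$

Only pairs within distance 2 are included. The denominator is a translation edge correction (Baddeley et al., 2000).

Let $\mathcal V_0=\mathcal S_1\otimes\mathcal S_1$. For $l\ge1$, let $\mathcal V_l$ be the orthogonal complement of $\mathcal S_{2^{l-1}}\otimes\mathcal S_{2^{l-1}}$ in $\mathcal S_{2^l}\otimes\mathcal S_{2^l}$. Choose an orthonormal basis $\{\phi_{l\nu}\}$ of each $\mathcal V_l$. Let $w_\delta(u)$ be the uniform density on the disc of radius $\delta$, and set

$$K_*=A^{1/\{2r+2+2(r-\sigma)/\alpha\}},\qquad L=\lfloor\log_2K_*\rfloor,\qquad \delta_l=\{4^{l(1+\sigma)}/A\}^{1/(2\alpha+2)}.\tag{8}$$

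Then $\delta_l\le1$ for $l\le L$. The estimator is

$$\hat g=\sum_{l=0}^L\sum_\nu U_1(w_{\delta_l}\phi_{l\nu})\,\phi_{l\nu},\qquad \hat R_T=\log\max(\hat g,e^{-M}).\tag{9}$$

Fine temporal details are thus estimated from wide neighborhoods and coarse features from narrow ones, in the spirit of the sparse grids of Smolyak (1963).

### 3.3 Estimation of the eigenvalues and eigenfunctions

As Zhang and Li (2022) observed, the $\psi_j$ are also eigenfunctions of $\Omega_\delta=\int w_\delta(u)R(u)\,du$, whatever the radius. Here $\Omega_\delta$ is a nonlinear functional of $\mathcal G$. We linearize it around a pilot estimator, as is done for integral functionals of a density (Birgé and Massart, 1995).

Given a pilot $\tilde G(u,t_1,t_2)\ge e^{-M}$ computed from $N_0$ and $N_1$, let $\hat\Omega(\delta,\tilde G)$ be the symmetric part of

$$\sum_\phi\big\{\langle w_\delta\phi,\log\tilde G-1\rangle+U_2(w_\delta\phi/\tilde G)\big\}\,\phi,\tag{10}$$

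where $\phi$ runs over an orthonormal basis of $\mathcal S_K\otimes\mathcal S_K$.

To construct the pilot, let $Q=(-\pi,\pi)^2$. Fix a smooth function $\chi(u)$ equal to one for $\|u\|\le1$ and to zero for $\|u\|\ge2$. Let $\{e_\nu\}$ be the orthonormal basis of $L^2(Q\times T^2)$ formed from the real trigonometric basis on $Q$ and the cosine basis in each time variable. Let $\mathcal I$ index the elements whose four frequency indices are at most $J=A^{1/\alpha}$. Define $\tilde F$ as the $L^2$ projection of $\hat F=\sum_{\nu\in\mathcal I}U_1(\chi e_\nu)e_\nu$ onto the closed convex set

$$\mathcal C=\Big\{F:\ \sum_\nu|\langle F,e_\nu\rangle|\le\log A,\ \ \int_Q\|F(u)\|_{H^r}^2\,du\le(\log A)^2\Big\}.\tag{11}$$

The use of an $\ell^1$ Fourier bound in place of derivatives goes back to Barron (1993). In our model the bound follows from Bochner's theorem and is not an extra assumption.

Fix $\delta_*\in(0,1]$ with $M\delta_*^\alpha\le\tau/2$. Let $\hat\psi_j\in\mathcal S_K$ be a unit eigenfunction for the $j$th largest eigenvalue of $\hat\Omega\{\delta_*,\max(\tilde F,e^{-M})\}$. Finally, with $\delta_0$ from (8), put

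$$\hat\omega_j=\big\langle\hat\Omega(\delta_0,\exp\hat R_T),\ \hat\psi_j\otimes\hat\psi_j\big\rangle.\tag{12}$$

None of these estimators requires knowledge of $p$.

## 4 Asymptotic properties

We let $A\to\infty$ with $T$ fixed, and define

$$\epsilon_n=A^{-\alpha/\{2\alpha+2+2(\alpha-\sigma)_+/r\}},\qquad \kappa_n=A^{-\alpha/(2\alpha+2)},\qquad \rho_n=A^{-r/(2r+1)}.$$

Errors of functions are measured in the $L^2$ norm $\|\cdot\|$. For an eigenfunction, the error is minimized over the sign.

**Theorem 1.** *Under Assumptions 1 and 2 in Appendix A, if $\sigma\ne\alpha$, then uniformly over $\mathcal P$,*

$$\|\hat R_T-R_T\|=O_p(\epsilon_n).$$

*If $\sigma=\alpha$, the same holds with $\epsilon_n(\log A)^{1/2}$ in place of $\epsilon_n$.*

When $\sigma>\alpha$ we have $\epsilon_n=\kappa_n$, so the two time arguments cost nothing in the rate. The rates for the principal components do not depend on $\sigma$ at all.

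**Theorem 2.** *Under Assumptions 1 and 2, for fixed $j$ and $\tau>0$, uniformly over $\mathcal P_{j,\tau}$,*

$$\|\hat\psi_j-\psi_j\|=O_p(\rho_n),\qquad |\hat\omega_j-\omega_j|=O_p(\kappa_n).$$

The next theorem shows that these rates cannot be improved. Its infima are over all estimators, including randomized ones.

**Theorem 3.** *(a) There is $c>0$ such that*

$$\liminf_n\ \inf_{\tilde R}\ \sup_{\mathcal P}\ \mathrm P(\|\tilde R-R_T\|\ge c\epsilon_n)\ge1/4.$$

*If $\sigma\ge\alpha$, the supremum may be restricted to $p=1$.*

*(b) Suppose that some model with finite $p$ belongs to $\mathcal P_{j,2\tau}$ with $M$ replaced by $M/2$, as is the case for all small $\tau$. Then there is $c>0$ such that*

$$\liminf_n\ \inf_{\tilde\omega}\ \sup_{\mathcal P_{j,\tau}}\mathrm P(|\tilde\omega-\omega_j|\ge c\kappa_n)\ge\frac14,\qquad 
\liminf_n\ \inf_{\tilde\psi}\ \sup_{\mathcal P_{j,\tau}}\mathrm P(\|\tilde\psi-\psi_j\|\ge c\rho_n)\ge\frac14.$$

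*Both suprema may be restricted to that value of $p$.*

Since $\rho_n\le A^{-2/5}$ and $\kappa_n\ge A^{-1/3}$, eigenfunctions are strictly easier to estimate than eigenvalues. This reverses the ordering found by Hall, Müller and Wang (2006) for independent sparse curves.

We now turn to the condition used by Li and Guan (2014), namely that for some constant $M_1$,

$$|C_k(u)-\omega_k|\le M_1\|u\|\quad\text{for all }k\text{ and }u.\tag{13}$$

With $K_2$ splines in each direction and one radius $\delta$, the bound in their Theorem 3 is $K_2/(A^{1/2}\delta)+\delta+K_2^{-r}$, plus terms from estimating $\gamma$. Its minimum has order $A^{-r/(4r+2)}$, and their Corollary 1 transfers this rate to the eigenpairs.

**Corollary 1.** *Suppose that Assumptions 1–4 and (13) hold, and take $M$ sufficiently large.*

*(a) Suppose that $p<\infty$, or more generally that $|C_k(u)-\omega_k|\le M_2\omega_k\|u\|$ for some $M_2$ and all $k,u$. With the tuning $(\alpha,\sigma)=(1,r)$,*

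$$\|\hat R_T-R_T\|=O_p(A^{-1/4}).$$

*(b) Let $p\le\infty$ and $\min_{k\le j}(\omega_k-\omega_{k+1})\ge\tau$. With the tuning $(\alpha,\sigma)=(1/2,0)$ and the radius $A^{-1/4}$ in (12),*

$$\|\hat\psi_j-\psi_j\|=O_p(A^{-r/(2r+1)}),\qquad |\hat\omega_j-\omega_j|=O_p(A^{-1/4}).$$

All three rates are polynomially faster than the earlier one for every $r$, and the eigenfunction rate is its square. For $r=2$, the rate $A^{-1/5}$ becomes $A^{-1/4}$ for the covariance and the eigenvalues, and $A^{-2/5}$ for the eigenfunctions. Theorem 3 with $(\alpha,\sigma)=(1,r)$ shows that each is optimal even when $p$ is known.

Some restriction like that in part (a) is necessary. For $(\alpha,\sigma)=(1,0)$, Theorems 1 and 3 show that the minimax covariance rate is exactly $A^{-r/(4r+2)}$. The hardest models in that class have a growing number of weak components with very short spatial range. When $p=\infty$ and only (13) is assumed, we therefore claim an improvement only for the eigenvalues and eigenfunctions.

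Our estimators are tuned with the constants that define the class. We do not treat their data-driven choice, and we leave open whether the logarithm at $\sigma=\alpha$ is necessary.

## Appendix A: Assumptions for the theoretical results

### A.1 Notation

The letters $c$ and $C$ denote positive constants that do not depend on $n$. In the upper bounds they are uniform over the class considered, as are the symbols $O_p$ and $o_p$. We take $n$ large throughout. A function on $T^2$ is identified with its integral operator, whose norm is $\|\cdot\|_{\rm op}$. We write $\Pi_k$ for the orthogonal projection onto $\mathcal S_k$ or $\mathcal S_k\otimes\mathcal S_k$, according to the argument.

The Sobolev norm on $H^\sigma(T)$ is taken to dominate the $L^2$ norm, with $H^0=L^2$. On $T^2$ we use

$$\|f\|_{H^\sigma}^2=\frac12\int_T\{\|f(\cdot,t)\|_{H^\sigma}^2+\|f(t,\cdot)\|_{H^\sigma}^2\}\,dt.$$

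This is equivalent to the usual Sobolev norm, by extension in each variable and Plancherel's theorem. Orthonormality gives

$$\Big\|\sum_ja_j\psi_j\otimes\psi_j\Big\|_{H^\sigma}^2=\sum_ja_j^2\|\psi_j\|_{H^\sigma}^2.\tag{A.1}$$

We use the following standard facts, for $0\le\sigma\le r$ (Adams and Fournier, 2003; Dupont and Scott, 1980).

- **(F1)** Up to an equivalent norm, $H^r(T^2)$ is a Banach algebra of continuous functions. By interpolation, $\|fg\|_{H^\sigma}\le C\|f\|_{H^r}\|g\|_{H^\sigma}$.
- **(F2)** $\|f-\Pi_kf\|\le Ck^{-\sigma}\|f\|_{H^\sigma}$ and $\|\Pi_kf\|_\infty\le C\|f\|_\infty$. For $f\in\mathcal S_k$, $\|f\|_\infty\le Ck^{1/2}\|f\|$.
- **(F3)** On $T$, $\|f\|_\infty^2\le C\|f\|^{2-1/r}\|f\|_{H^r}^{1/r}$.

### A.2 Assumptions

- *Assumption 1.* $A\to\infty$ and $\sup_{\|u\|\le2}|D_n\setminus(D_n-u)|=o(A)$.
- *Assumption 2.* For a constant $M_0$, we have $|D(t)|\ge3A/4$ for all $t$ and $\int_TV(t)\,dt\succeq M_0^{-1}I$. Here $V(t)$ is the covariance matrix of $Z(s,t)$ when $s$ is uniform on $D(t)$.
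- *Assumption 3.* Each of $\|\beta\|$, $\|\gamma\|_\infty$, $\|R_T\|_\infty$ and $\|R_T\|_{H^r}$ is at most $M$.
- *Assumption 4.* $\sup_{t_1,t_2}\int_{\mathbb R^2}|R(u,t_1,t_2)|\,du\le M$.
- *Assumption 5.* $\|R(u)-R_T\|_{H^\sigma}\le M\|u\|^\alpha$ for all $u$.

Assumption 1 follows from the perimeter condition (22) of Li and Guan (2014). Assumptions 3 and 4 follow, for large $M$, from their Assumptions 1, 2 and 7. Assumption 2 replaces their stationarity, moment and mixing conditions on the covariate. It holds, for example, for bounded covariates whose spatial variation is not collinear. A random covariate independent of $X$ is handled by conditioning on it.

## Appendix B: Technical proofs

### B.1 Regularity of the pair correlation function

By the Cauchy–Schwarz inequality, $|R|\le M$. Hence $e^{-M}\le\mathcal G\le e^M$ and $|\mathcal G-1|\le C|R|$. Every moment of $\Lambda(x)$ is bounded uniformly over $x\in W$. By Assumptions 1 and 2, the denominators in (7) are at least $3A/2-A-o(A)\ge A/4$.

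**Lemma 1.** *Let $F=\chi\mathcal G$. Uniformly over $\mathcal P$:*

*(a) $\|\mathcal G(u)\|_{H^r}\le C$ and $\|\mathcal G(u)-\mathcal G(0)\|_{H^\sigma}\le C\|u\|^\alpha$;*

*(b) $\sum_\nu|\langle F,e_\nu\rangle|\le C$;*

*(c) $\sum_{\nu\notin\mathcal I}\langle F,e_\nu\rangle^2\le C/A$.*

*Proof.* (a) Since $|C_j(u)|\le\omega_j$, (A.1) gives $\|R(u)\|_{H^r}\le M$. Apply (F1) to the exponential series and to the identity

$$\mathcal G(u)-\mathcal G(0)=\{R(u)-R_T\}\int_0^1\exp\{vR(u)+(1-v)R_T\}\,dv.$$

(b) Consider the functions of the form

$$\sum_{k,k'\ge0}\cos(\pi kt_1)\cos(\pi k't_2)\int e^{iu^{\mathrm T}z}\,m_{kk'}(dz),$$

with norm $\|\cdot\|_*$ equal to the sum of the total variations of the complex measures $m_{kk'}$. They form a Banach algebra, because a product of two cosines is an average of two cosines.

Write $\psi_j=\sum_kc_{jk}\cos(\pi kt)$. By Bochner's theorem, $C_j$ is the Fourier transform of a positive measure of mass $\omega_j$. Minkowski's inequality then gives

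$$\|R\|_*\le\sum_j\omega_j\Big(\sum_k|c_{jk}|\Big)^2\le\Big\{\sum_k\Big(\sum_j\omega_jc_{jk}^2\Big)^{1/2}\Big\}^2.$$

The term with $k=0$ is bounded. For $k\ge1$, integration by parts in each variable produces no boundary terms and gives

$$\sum_j\omega_jc_{jk}^2=\frac{2d_k}{(\pi k)^2},\qquad d_k=\iint\partial_1\partial_2R_T\cdot2\sin(\pi kt_1)\sin(\pi kt_2)\,dt_1dt_2.$$

Since $r\ge2$, Bessel's inequality gives $\sum d_k^2\le C$. By Hölder's inequality,

$$\sum_{k\ge1} k^{-1}|d_k|^{1/2}\le\Big(\sum k^{-4/3}\Big)^{3/4}\Big(\sum d_k^2\Big)^{1/4}\le C.$$

Thus $\|\mathcal G\|_*\le\exp\|R\|_*\le C$. The Fourier transform of $\chi$ decreases rapidly, so the Fourier coefficients of $\chi(u)e^{iu^{\mathrm T}z}$ on $Q$ are absolutely summable uniformly in $z$. This proves (b).

(c) The Cauchy–Schwarz inequality gives $|C_j(u+h)-C_j(u)|^2\le2\omega_j\{\omega_j-C_j(h)\}$. Summing over $j$,

$$\|R(u+h)-R(u)\|^2\le2\|R_T\|\,\|R(h)-R_T\|\le C\|h\|^\alpha.$$

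Hence $\|F(\cdot+h)-F\|^2\le C\|h\|^\alpha$ for $\|h\|\le1$. Apply Parseval's identity and average over $h=(v,0)$ and $h=(0,v)$ with $0<v<1/J$. The average of $|e^{ikv}-1|^2$ is bounded below for $|k|\ge J$, so spatial frequencies above $J$ contribute at most $CJ^{-\alpha}$. By (a) and one integration by parts, temporal frequencies above $J$ contribute at most $CJ^{-2}$. Both bounds are $O(1/A)$. ∎

### B.2 The first-stage estimators and the pair sums

Let $H=\int bb^{\mathrm T}e^\gamma dt$. Both $H$ and $\hat H$ are block diagonal, with one block $H_I$ or $\hat H_I$ for each of the $K$ intervals $I$.

**Lemma 2.** *There are events $\mathcal E$, determined by $N_0$, with $\mathrm P(\mathcal E)\to1$ uniformly over $\mathcal P$, on which $\|\hat\beta-\beta\|\le\rho_n$ and $\|\hat H^{-1}\|_{\rm op}\le C$. With $\mathrm E^*(\cdot)=\mathrm E(1_{\mathcal E}\,\cdot)$, we have $\max_I\mathrm E^*\|\hat H_I-H_I\|_{\rm op}^2\le C\rho_n^2$.*

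*Proof.* Suppose that $|f(s,t)|\le g(t)$ on $W$. Campbell's formulas and Assumption 4 give

$$\operatorname{var}\sum_{x\in N_0}f(x)\le CA\|g\|^2+CA\Big(\int g\Big)^2\le CA\|g\|^2.\tag{B.1}$$

The gradient of (5) at the true $\beta$ has bounded summands. It has mean zero, as is seen by integrating over $s$ for fixed $t$. By (B.1) it is $O_p(A^{1/2})$.

The negative Hessian is a sum, over events, of covariance matrices of $Z(\cdot,t)$ under exponentially tilted densities on $D(t)$. Within distance one of the true $\beta$, these densities are at least a constant times the uniform density. There the negative Hessian dominates $c\sum_{(s,t)\in N_0}V(t)$. By (B.1) and Assumption 2, this dominates $c'AI$ with probability tending to one. Concavity gives $\hat\beta-\beta=O_p(A^{-1/2})=o_p(\rho_n)$.

Let $H^0$ be $\hat H$ computed with the true $\beta$. Then $\mathrm EH^0=H\succeq e^{-M}I$. Since $\|b(t)\|^2\le CK$, (B.1) gives $\mathrm E\|H_I^0-H_I\|_{\rm op}^2\le CK/A\le C\rho_n^2$. Define

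$$\mathcal E=\{\|\hat\beta-\beta\|\le\rho_n,\ \|H^0-H\|_{\rm op}\le e^{-M}/2\}.$$

A union bound over the blocks gives $\mathrm P(\mathcal E^c)\le o(1)+CK^2/A\to0$. On $\mathcal E$ we have $e^{-M_0\rho_n}H^0\preceq\hat H\preceq e^{M_0\rho_n}H^0$, and the remaining claims follow. ∎

**Lemma 3.** *There is a random function $B(u,t_1,t_2)$ such that the linear functionals*

$$\varepsilon_i(f)=U_i(f)-\langle f,\mathcal G+B\rangle$$

*have the following properties.*

*(a) $\sup_{\|u\|\le2}\mathrm E^*\|B(u)\|^2\le C\rho_n^2$.*

*(b) Let $f$ be nonrandom, or let $i=2$ and $f$ depend only on $(N_0,N_1)$. If $|f|\le f_0$ for a nonrandom $f_0$, then $\mathrm E^*\varepsilon_i(f)^2\le C\|f_0\|^2/A$.*

*(c) For nonrandom $f$ and each integer $m\ge2$, $\mathrm E^*|\varepsilon_1(f)|^m\le C\|f\|_\infty^mA^{-m/2}$, with $C$ depending on $m$.*

*Proof.* Put $\hat Pg(t)=\int\hat q(t,t')g(t')e^{\gamma(t')}dt'$. Define $q$ and $P$ in the same way with $H$ in place of $\hat H$. On $\mathcal E$, both kernels are bounded by $CK$ and vanish unless their arguments lie in the same interval. Thus $P$ and $\hat P$ are bounded on $L^2$ and on $L^\infty$.

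Let $\bar{\mathcal G}(u,t_1,t_2)$ be the average over $s\in D(t_1)\cap\{D(t_2)-u\}$ of

$$Y(s,t_1)Y(s+u,t_2)\exp[\{Z(s,t_1)+Z(s+u,t_2)\}^{\mathrm T}(\beta-\hat\beta)].$$

By the Mecke formula (Last and Penrose, 2017), the mean of $U_i(f)$ given $X,N_0,\dots,N_{i-1}$ is $\langle f,(\hat P\otimes\hat P)\bar{\mathcal G}\rangle$. We take $B=(\hat P\otimes\hat P)\bar{\mathcal G}-\mathcal G$, so that $\varepsilon_i(f)$ is conditionally centered.

(a) Let $\bar{\mathcal G}^0$ be $\bar{\mathcal G}$ with $\hat\beta=\beta$. Its mean is $\mathcal G$. The covariance of its integrands at $s$ and $s+v$ is

$$\mathcal G(u,t_1,t_2)^2\big[\exp\{R(v,t_1,t_1)+R(v,t_2,t_2)+R(v+u,t_1,t_2)+R(v-u,t_1,t_2)\}-1\big].$$

By Assumption 4, the absolute value has a bounded integral in $v$. Hence $\operatorname{var}\bar{\mathcal G}^0\le C/A$. On $\mathcal E$ we also have $|\bar{\mathcal G}-\bar{\mathcal G}^0|\le C\rho_n\bar{\mathcal G}^0$. This controls the first term of

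$$B=(\hat P\otimes\hat P)(\bar{\mathcal G}-\mathcal G)+(\hat P\otimes\hat P-P\otimes P)\mathcal G+\{(P\otimes P)\mathcal G-\mathcal G\}.$$

On $I\times I$ we have $|\hat q-q|\le CK\|\hat H_I-H_I\|_{\rm op}$. The second term is therefore bounded on $I\times I'$ by $C(\|\hat H_I-H_I\|_{\rm op}+\|\hat H_{I'}-H_{I'}\|_{\rm op})$, and Lemma 2 applies. Finally, $P$ is a bounded projection onto $\mathcal S_K$. By (F2) and Lemma 1(a), the third term has norm at most $CK^{-r}\le C\rho_n$.

(b) For a Poisson process with intensity measure $\lambda$, the Mecke formula shows that $\sum_{x\ne y}h(x,y)$ has variance

$$\int\Big[\int\{h(x,y)+h(y,x)\}\lambda(dy)\Big]^2\lambda(dx)+\iint h(x,y)\{h(x,y)+h(y,x)\}\lambda(dx)\lambda(dy).$$

We may assume that $f_0$ vanishes for $\|u\|>2$. Let $\bar f_0$ be its average over each time cell $I\times I'$, so that $\|\bar f_0\|\le\|f_0\|$. On $\mathcal E$, the summand in (7) is bounded by the nonrandom function $h_0=CA^{-1}\bar f_0(s_2-s_1,t_1,t_2)$.

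Insert this bound and take expectations, using the bounded moments of $\Lambda$. The inner integral is over a set of bounded volume. The Cauchy–Schwarz inequality therefore gives $\mathrm E^*\varepsilon_i(f)^2\le C\iint_{W^2}h_0^2\le C\|f_0\|^2/A$.

(c) Tile the plane by unit squares $\Delta$, and let $\Delta^+$ be the concentric square of side 5. Let $U_\Delta$ be the part of $U_1(f)$ with $s_1\in\Delta$. Given $(X,N_0)$, these variables split into 25 families of independent variables. On $\mathcal E$,

$$|U_\Delta|\le C\|f\|_\infty A^{-1}N_1(\Delta\times T)N_1(\Delta^+\times T).$$

Write $\Lambda_\Delta$ for the integral of $\Lambda$ over $W\cap(\Delta\times T)$. Poisson moments give, for $k=2$ and $k=m$,

$$\mathrm E(|U_\Delta|^k\mid X,N_0)\le C(\|f\|_\infty/A)^k\Lambda_\Delta(1+\Lambda_{\Delta^+})^{2k}.$$

By the inequalities of Hölder and Minkowski, $\Lambda_\Delta(1+\Lambda_{\Delta^+})^{2k}$ has $L^m(\mathrm P)$ norm at most $C|\Delta\cap D_n|$.

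Rosenthal's (1970) inequality states that independent centered variables satisfy $\mathrm E|\sum V_i|^m\le C\{(\sum\mathrm EV_i^2)^{m/2}+\sum\mathrm E|V_i|^m\}$. Apply it conditionally in each family, then take expectations and use Minkowski's inequality. The result is the bound $C\|f\|_\infty^m(A^{-m/2}+A^{1-m})$. ∎

### B.3 Proof of Theorem 1

Consider the component of $\hat g-\mathcal G(0)$ in $\mathcal V_l$, for $l\le L$. It equals the projection onto $\mathcal V_l$ of

$$\int w_{\delta_l}(u)\{\mathcal G(u)-\mathcal G(0)+B(u)\}\,du,$$

plus $\sum_\nu\varepsilon_1(w_{\delta_l}\phi_{l\nu})\phi_{l\nu}$. We have $\dim\mathcal V_l\le C4^l$ and $\|w_\delta\|^2=(\pi\delta^2)^{-1}$. By (F2) and Lemmas 1 and 3,

$$\mathrm E^*\|\hat g-\mathcal G(0)\|^2\le C\sum_{l=0}^L\Big(4^{-l\sigma}\delta_l^{2\alpha}+\frac{4^l}{A\delta_l^2}+\rho_n^2\Big)+CK_*^{-2r}.$$

By (8), the first two summands both equal $\kappa_n^2\,4^{l(\alpha-\sigma)/(\alpha+1)}$. Direct substitution also gives

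$$\kappa_n^2K_*^{2(\alpha-\sigma)/(\alpha+1)}=K_*^{-2r}=A^{-2\alpha/\{2\alpha+2+2(\alpha-\sigma)/r\}}\le\epsilon_n^2.$$

The geometric sum is thus $O(\kappa_n^2)$ if $\sigma>\alpha$, $O(K_*^{-2r})$ if $\sigma<\alpha$, and $O(\kappa_n^2\log A)$ if $\sigma=\alpha$. Moreover, $(L+1)\rho_n^2=o(\kappa_n^2)$. Since $\mathcal G(0)\ge e^{-M}$, both $|\hat R_T-R_T|$ and $|\exp\hat R_T-\mathcal G(0)|$ are at most $e^M|\hat g-\mathcal G(0)|$. Markov's inequality and $\mathrm P(\mathcal E)\to1$ complete the proof. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *Let $F=\chi\mathcal G$ and $v(t_1)=\int_Q\int_T(\tilde F-F)^2(u,t_1,t_2)\,dt_2\,du$. Then $\|v\|_\infty=o_p(1)$ and $\|v\|=o_p(\rho_n)$. The same holds with the time variables interchanged.*

*Proof.* By Lemma 1, $F\in\mathcal C$ for large $n$. By Lemmas 1(c) and 3(a), $\hat F-F$ equals $\sum_{\nu\in\mathcal I}\varepsilon_1(\chi e_\nu)e_\nu$ plus a function of norm $O_p(\rho_n)$. The characterization of projection onto a convex set gives

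$$\|\tilde F-F\|^2\le\langle\hat F-F,\tilde F-F\rangle\le O_p(\rho_n)\|\tilde F-F\|+2\log A\,\max_{\nu\in\mathcal I}|\varepsilon_1(\chi e_\nu)|.$$

The $e_\nu$ are uniformly bounded and $|\mathcal I|\le CJ^4$. By Lemma 3(c), the maximum is $O_p(J^{4/m}A^{-1/2})$ for every $m$. Hence $\|\tilde F-F\|^2=O_p(A^{-1/2+\vartheta})$ for every $\vartheta>0$.

Apply (F3) in $t_1$, and then Hölder's inequality in $(u,t_2)$. The Sobolev constraint in (11) gives

$$\|v\|_\infty\le C\|\tilde F-F\|^{2-1/r}(\log A)^{1/r}=o_p(1).$$

Since $\|v\|^2\le\|v\|_\infty\|\tilde F-F\|^2$, we obtain

$$\|v\|=O_p\big(A^{-(1/2-\vartheta)\{1-1/(4r)\}}\log A\big).$$

This is $o_p(\rho_n)$ for small $\vartheta$, because $1/2-1/(8r)>1/2-1/(4r+2)=r/(2r+1)$. ∎

*Expansion of the one-step estimator.* By Lemma 3, the kernel (10) equals

$$\Pi_K(\Omega_\delta+\mathcal R+\mathcal B)+\Xi,\tag{B.2}$$

where

$$\mathcal R=\int w_\delta\Big(\frac{\mathcal G}{\tilde G}-1-\log\frac{\mathcal G}{\tilde G}\Big)du,\qquad \mathcal B=\int w_\delta\frac B{\tilde G}\,du,\qquad \Xi=\sum_\phi\varepsilon_2(w_\delta\phi/\tilde G)\,\phi.$$

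Both $\mathcal G$ and $\tilde G$ are at least $e^{-M}$. Also, $\langle\Xi,h\rangle=\varepsilon_2(w_\delta\Pi_Kh/\tilde G)$. Taylor's theorem and Lemma 3 give, for every nonrandom $h\in L^2(T^2)$,

$$0\le\mathcal R\le C\int w_\delta(\tilde G-\mathcal G)^2du,\qquad \|\mathcal B\|=O_p(\rho_n),\qquad \mathrm E^*\langle\Xi,h\rangle^2\le\frac{C\|h\|^2}{A\delta^2}.\tag{B.3}$$

*Eigenfunctions.* Take $\delta=\delta_*$ and $\tilde G=\max(\tilde F,e^{-M})$. Write $\hat\Omega$ for the estimator and $\Omega$ for $\Omega_{\delta_*}$. By (A.1), $\|\psi_j\|_{H^r}\le M/\tau$, so $\|\Pi_K\psi_j\|_\infty\le C$. We treat the terms of (B.2) in turn.

- By (F2) and (B.3), $\|\Pi_K\Omega-\Omega\|+\|\mathcal B\|=O_p(\rho_n)$.
- On the support of $w_{\delta_*}$ we have $|\tilde G-\mathcal G|\le|\tilde F-F|$. Hence $\int\mathcal R(t_1,t_2)\,dt_2\le Cv(t_1)$, and similarly in the other variable. Schur's test and Lemma 4 give $\|\mathcal R\|_{\rm op}=o_p(1)$. In addition, $\|(\Pi_K\mathcal R)\psi_j\|\le C\|v\|\,\|\Pi_K\psi_j\|_\infty=o_p(\rho_n)$.
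- Summing the last bound in (B.3) over basis functions gives $\mathrm E^*\|\Xi\|^2\le CK^2/A\to0$ and $\mathrm E^*\|\Xi\psi_j\|^2\le CK/A$.

The same bounds hold for the transposed kernels. Therefore

$$\|\hat\Omega-\Omega\|_{\rm op}=o_p(1),\qquad \|(\hat\Omega-\Omega)\psi_j\|=O_p(\rho_n).$$

The eigenvalue of $\Omega$ belonging to $\psi_k$ is $\varpi_k=\int w_{\delta_*}C_k$. It lies in $[\omega_k-\tau/2,\omega_k]$, because $|C_k(u)-\omega_k|\le\|R(u)-R_T\|\le M\|u\|^\alpha$. Thus $\varpi_j$ is the $j$th largest eigenvalue, and its distance from the rest of the spectrum is at least $\tau/2$.

Suppose that $\|\hat\Omega-\Omega\|_{\rm op}<\tau/4$. By Weyl's inequality, every eigenvalue of $\hat\Omega$ other than the $j$th largest is at distance at least $\tau/4$ from $\varpi_j$. Expanding $\psi_j$ in an eigenbasis of $\hat\Omega$ gives

$$\frac\tau4\{1-\langle\hat\psi_j,\psi_j\rangle^2\}^{1/2}\le\|\hat\Omega\psi_j-\varpi_j\psi_j\|=\|(\hat\Omega-\Omega)\psi_j\|.$$

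With the appropriate sign, $\|\hat\psi_j-\psi_j\|=O_p(\rho_n)$. By (F2), it also follows that $\|\hat\psi_j\|_\infty\le C+CK^{1/2}\|\hat\psi_j-\psi_j\|=O_p(1)$.

*Eigenvalues.* Take $\tilde G=\exp\hat R_T$ and allow any radius $\delta\le1$ in (12). Put $h=\psi_j\otimes\psi_j$ and $\hat h=\hat\psi_j\otimes\hat\psi_j$. The function $\hat h$ is symmetric and lies in $\mathcal S_K\otimes\mathcal S_K$, so

$$\hat\omega_j=\langle\Omega_\delta+\mathcal B,\hat h\rangle+\langle\mathcal R,\hat h\rangle+\langle\Xi,\hat h\rangle.$$

The first term is $\int w_\delta C_j+O_p(\rho_n)$. By (B.3), Lemma 1(a) and Section B.3,

$$|\langle\mathcal R,\hat h\rangle|\le\|\hat\psi_j\|_\infty^2\iint\mathcal R=O_p(\delta^{2\alpha}+\epsilon_n^2\log A).$$

For the last term,

$$|\langle\Xi,\hat h\rangle|\le|\langle\Xi,h\rangle|+\|\Xi\|\,\|\hat h-h\|=O_p\{(1+K\rho_n)(A\delta^2)^{-1/2}\},$$

and $K\rho_n\to0$. Consequently,

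$$\hat\omega_j-\omega_j=O_p\Big\{\sup_{\|u\|\le\delta}|C_j(u)-\omega_j|+\delta^{2\alpha}+\epsilon_n^2\log A+\rho_n+(A\delta^2)^{-1/2}\Big\}.\tag{B.4}$$

At $\delta=\delta_0$ we have $\delta^\alpha=(A\delta^2)^{-1/2}=\kappa_n$. Also $\epsilon_n^2\le A^{-\alpha/(\alpha+2)}$, so $\epsilon_n^2\log A=o(\kappa_n)$. This proves Theorem 2. ∎

*Proof of Corollary 1.* (a) If $p<\infty$, take $M_2=M_1/\omega_p$. By (A.1), $\|R(u)-R_T\|_{H^r}\le M_2\|u\|\,\|R_T\|_{H^r}$. Theorem 1 applies with $\sigma=r>\alpha=1$.

(b) By (13), $\|R(u)-R_T\|^2\le2M_1\|u\|\sum_k\omega_k$, and $\sum_k\omega_k=\int R_T(t,t)\,dt<\infty$. Thus Assumption 5 holds with $(\alpha,\sigma)=(1/2,0)$, and Theorem 2 gives the eigenfunction rate. Here $\epsilon_n^2=A^{-r/(3r+1)}\le A^{-2/7}$. With $\delta=A^{-1/4}$ and (13), every term in (B.4) is $O(A^{-1/4})$. ∎

### B.5 Proof of Theorem 3

All the models below have $\beta=0$. Write TV and KL for total variation distance and Kullback–Leibler divergence. We use two testing bounds (Tsybakov, 2009, Chapter 2).

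- Two hypotheses with $\mathrm{TV}\le1/2$ cannot be tested with both error probabilities below $1/4$.
- For $m$ hypotheses $P_i$ and any law $P_0$, Fano's inequality bounds the largest error probability below by $1-\{\max_i\mathrm{KL}(P_i,P_0)+\log2\}/\log m$.

If the targets are separated by $d$, the same bounds apply to the probability of an estimation error of at least $d/2$. Revealing additional variables can only make testing easier.

Fix a smooth correlation function $\varphi$ on $\mathbb R^2$ that vanishes for $\|u\|\ge1$, such as the normalized self-convolution of an even smooth bump. Then $0\le1-\varphi(u)\le C\min(1,\|u\|^2)\le C\|u\|^\alpha$. The next lemma uses the second-moment method for mixtures (Ingster and Suslina, 2003), after a truncation that removes the log-normal tails.

**Lemma 5.** *Fix a model in $\mathcal P$ with $\beta=0$, and let $P_0$ be the joint law of $(X,N)$. Let $S$ be a continuous covariance function of finite rank on $T$. Let $\zeta$ be a centered Gaussian field, independent of $X$, with covariance $\varphi(u/\delta)S(t_1,t_2)$. Let $P_S$ be the law of $(X,N)$ when $\Lambda$ is multiplied by $\exp\{\zeta(s,t)-S(t,t)/2\}$. If $\max(\delta,\|S\|_\infty)\le A^{-c_0}$ for a fixed $c_0>0$, there are laws $\bar P_S$ such that, uniformly in $S$ and $\delta$,*

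$$\mathrm{TV}(P_S,\bar P_S)=o(1),\qquad \mathrm{KL}(\bar P_S,P_0)\le CA\delta^2\|S\|^2+o(1).$$

*Proof.* Put $h=\exp\{\zeta-S(t,t)/2\}-1$, so that $\mathrm Eh=0$, and let

$$\bar h=h1_{\{|h|\le1/2\}}-\mathrm E(h1_{\{|h|\le1/2\}}).$$

Then $|\bar h|\le1$ and $\mathrm E\bar h=0$. By Gaussian tail bounds, $\sup_x\mathrm E\{h(x)-\bar h(x)\}^2$ decreases faster than every power of $A$. Since $\mathrm Eh(x_1)h(x_2)=\exp[\operatorname{cov}\{\zeta(x_1),\zeta(x_2)\}]-1$, it follows that

$$|\mathrm E\bar h(x_1)\bar h(x_2)|\le C|S(t_1,t_2)|+C/A.\tag{B.5}$$

Tile the plane by squares $\Delta$ of side $\delta$, and write $\int_\Delta$ for integration over $(\Delta\cap D_n)\times T$. Let $G$ be the event that $\int_\Delta\Lambda\le1$ for all $\Delta$. For a large fixed $m$,

$$\mathrm P(G^c)\le\sum_\Delta\mathrm E\Big(\int_\Delta\Lambda\Big)^m\le C\sum_\Delta|\Delta\cap D_n|^m\le CA\delta^{2m-2}\to0.$$

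Define $\bar P_S$ by using the intensity $\Lambda(1+1_G\bar h)$. Coupling the two conditionally Poisson processes gives

$$\mathrm{TV}(P_S,\bar P_S)\le\mathrm P(G^c)+\mathrm E\int\Lambda|h-\bar h|=o(1).$$

Now condition on $X$. Off $G$ the conditional laws under $\bar P_S$ and $P_0$ coincide. On $G$ their likelihood ratio is the average over $\zeta$ of $\exp(-\int\Lambda\bar h)\prod_{x\in N}\{1+\bar h(x)\}$. Let $\bar h'$ be an independent copy of $\bar h$. By the Poisson generating functional, the second moment of this ratio is

$$\mathrm E\exp\Big(\sum_\Delta V_\Delta\Big),\qquad V_\Delta=\int_\Delta\Lambda\bar h\bar h'.$$

The $V_\Delta$ are centered and bounded by one. They are independent within each of the four parity classes of squares, because $\zeta$ has range $\delta$. By Jensen's and Hölder's inequalities, the conditional divergence is at most

$$\frac14\sum_\Delta\log\mathrm Ee^{4V_\Delta}\le C\sum_\Delta\mathrm EV_\Delta^2=C\sum_\Delta\int_\Delta\int_\Delta\Lambda(x_1)\Lambda(x_2)\{\mathrm E\bar h(x_1)\bar h(x_2)\}^2dx_1dx_2.$$

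Average over $X$, and use (B.5) and $\sum_\Delta|\Delta\cap D_n|^2\le A\delta^2$. ∎

The perturbation in Lemma 5 leaves $\gamma$ unchanged and adds $\varphi(u/\delta)S$ to $R(u)$. In what follows, $a>0$ is a small constant, and the constants $c$ and $C$ do not depend on it.

*Eigenvalues, and the covariance for $\sigma\ge\alpha$.* Start from the model in the hypothesis of part (b), with $\beta$ set to zero. Take $\delta=\delta_0$ and $S=a\kappa_n\psi_j\otimes\psi_j$. The perturbed model has the form (1), with the same eigenfunctions and with $\omega_j$ increased by $a\kappa_n$.

The quantities in Assumptions 3 and 4 and the eigengaps change by $o(1)$. The left side of Assumption 5 increases by at most $Ca\kappa_n\|u/\delta_0\|^\alpha=Ca\|u\|^\alpha$. Both models therefore lie in $\mathcal P_{j,\tau}$ for small $a$.

Since $A\delta_0^2\|S\|^2=a^2$, Lemma 5 and Pinsker's inequality give $\mathrm{TV}(P_S,P_0)\le Ca+o(1)\le1/2$. The two values of $\omega_j$ differ by $a\kappa_n$, and so do the two covariance functions in $L^2$. This proves the eigenvalue bound. It also proves part (a) for $\sigma\ge\alpha$, on starting from $p=1$, $\gamma=0$, $\psi_1=1$ and $C_1=\omega_1\varphi$ with a small fixed $\omega_1$.

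*Bumps and packings.* Fix a smooth $\eta$ with compact support in $(0,1)$ and $\|\eta\|=1$. For an integer $k$, let $\eta_i(t)=k^{1/2}\eta(kt-i+1)$, $i=1,\dots,k$. These functions are orthonormal. Every $f$ in their span satisfies

$$\|f\|_\infty\le Ck^{1/2}\|f\|,\qquad \|f\|_{H^{\sigma'}}\le Ck^{\sigma'}\|f\|\quad(0\le\sigma'\le r),\tag{B.6}$$

by scaling for integer orders and by interpolation for the others.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{-1,1\}^d$. A greedy selection from any half of this cube thus gives at least $e^{d/8}/2$ points at mutual distances of at least $d/4$.

*The covariance for $\sigma<\alpha$.* Start from $X=0$, and take $k=\lceil K_*\rceil$ and $\delta=k^{-(r-\sigma)/\alpha}$. Note that $r>\sigma$. For a universal constant $C_0$, at least half of the symmetric $k\times k$ sign matrices $\Theta$ satisfy $\|\Theta\|_{\rm op}\le C_0k^{1/2}$ (Vershynin, 2018, Section 4.4). From these we select $m\ge e^{ck^2}$ matrices at mutual Frobenius distances of at least $ck$. Put

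$$S_\Theta=ak^{-r-1/2}\sum_{i,i'}\Big(I+\frac{\Theta}{C_0k^{1/2}}\Big)_{ii'}\eta_i\otimes\eta_{i'}.$$

Each $S_\Theta$ is nonnegative definite, has rank at most $k$, and has eigenvalues at most $2ak^{-r-1/2}$. By (A.1) and (B.6),

$$\|S_\Theta\|_{H^{\sigma'}}\le Cak^{\sigma'-r},\qquad \|S_\Theta\|_\infty\le Cak^{1/2-r}.$$

The covariance $R(u)=\varphi(u/\delta)S_\Theta$ has the form (2), and

$$\|R(u)-R(0)\|_{H^\sigma}\le Ca\|u\|^\alpha\delta^{-\alpha}k^{\sigma-r}=Ca\|u\|^\alpha.$$

These models therefore lie in $\mathcal P$ for small $a$. Their targets are separated by $cak^{-r}\ge c'a\epsilon_n$. By (8),

$$A\delta^2\|S_\Theta\|^2\le Ca^2Ak^{-2r-2(r-\sigma)/\alpha}\le Ca^2k^2.$$

For small $a$, Fano's inequality gives an error probability of at least $1/2$ under one of the laws $\bar P_{S_\Theta}$. The uniform total variation bound in Lemma 5 transfers this to the laws $P_{S_\Theta}$, up to $o(1)$. This completes part (a).

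*Eigenfunctions.* Return to the finite-rank model of part (b). Take $k=(p+1)K$ bumps and divide them into $K$ groups of size $p+1$. In the span of the $i$th group, choose a unit function $g_i$ orthogonal to $\psi_1,\dots,\psi_p$. For $\theta\in\{-1,1\}^K$, replace $\psi_j$ by

$$\psi_\theta=(1-a^2K/A)^{1/2}\psi_j+aA^{-1/2}\sum_{i=1}^K\theta_ig_i,$$

keeping $\gamma$, the score fields and the other eigenfunctions fixed. Orthonormality and the eigenvalues are preserved.

By (B.6), $\|\psi_\theta-\psi_j\|_\infty=o(1)$, and the $H^r$ and $H^\sigma$ norms of $\psi_\theta-\psi_j$ are at most $Ca$. Since $C_j(u)=\langle R(u),\psi_j\otimes\psi_j\rangle$, we have $\int|C_j|\le M$ and $|C_j(u)-\omega_j|\le M\|u\|^\alpha$. By these bounds and (A.1), all the models lie in $\mathcal P_{j,\tau}$ for small $a$.

Let $P_\theta$ and $P_0$ now be the joint laws of the score fields and $N$ in the perturbed and the original model. The formula for the divergence between Poisson processes gives

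$$\mathrm{KL}(P_\theta,P_0)=\mathrm E\int\Big(\Lambda_\theta\log\frac{\Lambda_\theta}{\Lambda}-\Lambda_\theta+\Lambda\Big)=\frac{A\omega_j}2\int_Te^{\gamma}(\psi_\theta-\psi_j)^2\,dt\le Ca^2K.$$

The second equality uses $\log(\Lambda_\theta/\Lambda)=\xi_j(\psi_\theta-\psi_j)-\omega_j(\psi_\theta^2-\psi_j^2)/2$ and $\mathrm E(\xi_j\Lambda_\theta)=\omega_j\psi_\theta e^\gamma$.

Select at least $e^{K/8}/2$ values of $\theta$ at mutual Hamming distances of at least $K/4$. The corresponding functions are separated by $a(K/A)^{1/2}\ge a\rho_n$. Their inner products are positive, so a change of sign does not reduce the separation. For small $a$, Fano's inequality completes the proof. ∎
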